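# On Choosing the Thresholds of Exceedance Summaries after Seeing the Data in Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood approach to Approximate Bayesian Computation (ABCel) is designed for simple summaries, such as the proportions of observations above a few thresholds. In its applications, the thresholds are selected by looking at the observed data. We ask how far such a selection can move the posterior. Suppose the only restriction is that the selected summaries inflate the asymptotic variance by a factor of at most $1+\eta$. We show that, as $\eta\to0$, the largest attainable bias is asymptotic to $1.291\,A^{3/4}\eta^{1/4}$ standard errors. Here $A$ is an explicit integral of the influence function. The numerical constant is determined by the variance of Chernoff's distribution, and is the same for independent and weakly dependent data. For independent data we also prove a Bernstein–von Mises theorem for the target posterior which holds simultaneously for all sufficiently informative threshold sets, whatever their size. It gives the worst-case coverage of credible intervals. It also shows that every selection rule with vanishing information loss is asymptotically harmless. The last statement is false for proportions of observations in intervals.

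## 1. Introduction

Approximate Bayesian Computation (ABC) compares summaries of the observed data with the same summaries of simulated data. In the ABCel method of Chaudhuri, Ghosh and Pham (2024), the comparison is made through an empirical likelihood. The justification of that method calls for summaries which pin down the distribution of the data. Its authors therefore recommend exceedance proportions, among others, and advise some inspection of the observed data before a choice is made. In their boom and bust example, the cut points are based in part on the observed series. In their stereological example, a threshold is placed near the observed median.

Once selected, the thresholds are held fixed in all simulations, so the observed data have been used twice. In this article we determine how large the effect of this second use can be.

The asymptotic theory of ABC (Frazier et al., 2018; Li and Fearnhead, 2018) takes the summary function as given. So does the consistency theorem for ABCel. In the theory of grouped data, random cells are known to have no first-order effect if their number is fixed and they converge to non-random limits (Moore and Spruill, 1975; Pollard, 1979). This covers a threshold at the sample median. It does not cover an analyst who tries several threshold sets and keeps one. Miller and Siegmund (1982) quantified the effect of searching for one cut point on a chi-square test, and Wainer et al. (2006) showed how binning can produce spurious trends.

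General bounds on selection effects are also available. Berk et al. (2013) protect against arbitrary selection by requiring validity for all candidates at once, and we adopt this point of view. Russo and Zou (2015) bound the bias through the information that the selection uses, which need not be finite when thresholds vary continuously. The closest result is due to Andrews, Chen and Tecchio (2025). For a fixed finite set of moments, they find the range of estimates that can be obtained at a given standard error by changing the weights. In our units its half-width is $(J\eta)^{1/2}$, where $J$ is the over-identification statistic. This grows without bound with the number of available moments, and here a continuum of them is available. We show that the range is nevertheless finite, and we find its exact order and constant.

### 1.1 Notations

For a finite set $T$ of thresholds, $s_T$ denotes the vector of exceedance proportions. The parameter of interest is $a^\top\theta$. It is scaled so that the best estimator based on all exceedance proportions has standard error $n^{-1/2}$. The best estimator based on $s_T$ has asymptotic variance $\{1+\eta(T)\}/n$, and we call $\eta(T)$ the *loss* of $T$. The analyst may report any member of
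$$\mathcal T_\eta=\{T:\eta(T)\le\eta\}.$$
The standard normal density is $\varphi$, and $K$ denotes a finite constant whose value may change.

### 1.2 The size of the shift

For a pre-specified $T\in\mathcal T_\eta$, the centre of the posterior differs from the best estimator by a centred error of at most $\eta^{1/2}$ standard errors in root mean square. If $T$ is chosen after seeing the data, this error can be replaced by an almost deterministic shift of $\kappa\eta^{1/4}$ standard errors in either direction, and by no larger one. The constant $\kappa$ is given in (3). We prove this for the ABCel posterior in Section 3 and for its target in Section 4.

### 1.3 Connection to convex minorants

We maximise the shift minus a multiple of the loss. On an interval where the influence function is monotone, this problem has an exact solution. The optimal thresholds are the vertices of the greatest convex minorant of a Brownian motion with drift. Locally the drift is a parabola, and this is how Chernoff's distribution enters.

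## 2. Posteriors with Data-Chosen Thresholds

### 2.1 Setup

Let $\Theta\subset\mathbb R^d$ be compact and convex, with the true value $\theta_o$ in its interior. The prior density $\pi(\theta)$ is Lipschitz and positive at $\theta_o$. With input $\theta$, the process generates a vector $X(\theta)$ of $n$ possibly dependent components. They have a common continuous distribution function $F_\theta$, which is strictly increasing on an open interval that carries all the mass and is free of $\theta$. The observed vector is $X_o$.

Exceedance proportions are unaffected by an increasing transformation of both data and thresholds. We may therefore assume that the interval is $(0,1)$ and that $F_{\theta_o}(u)=u$. For a finite $T\subset(0,1)$, put
$$s_T(X)=\Big(\frac1n\sum_{j=1}^n1\{X_j>t\}\Big)_{t\in T}.$$
The set $T$ divides $(0,1)$ into cells, closed on the right. Its *mesh* is the largest cell length. The operator $P_T$ replaces a function by its average on each cell. Inner products and norms are those of $L^2(0,1)$, and $L^2_0$ is the subspace of functions with integral zero.

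### 2.2 Construction of the posteriors

The *target posterior* $\Pi_T$ is the posterior given $s_T(X_o)$, computed as if $T$ had been fixed in advance.

ABCel draws $m>|T|$ replicates $X_1(\theta),\dots,X_m(\theta)$. It finds the probability vector $\hat w$ which maximises $\prod_iw_i$ subject to $\sum_iw_i\{s_T(X_i(\theta))-s_T(X_o)\}=0$. Its likelihood is
$$\hat L_T(\theta)=\exp\Big\{\frac1m\sum_{i=1}^m\log\hat w_i+\hat H(\theta)\Big\},$$
or zero if the constraint is infeasible. For the entropy estimate $\hat H$ we use the normal formula, which is half the log-determinant of the sample covariance of the replicated summaries, plus a constant. Chaudhuri et al. (2024) suggest this choice for approximately normal summaries. The *ABCel posterior* is
$$\hat\Pi_T(d\theta)\propto\pi(\theta)\,E\{\hat L_T(\theta)\mid X_o\}\,d\theta,$$
the invariant law of the pseudo-marginal sampler (Andrieu and Roberts, 2009).

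### 2.3 The loss of a threshold set

For $0<\delta\le1/4$, let $V_\delta(g)$ be the supremum of $|g|$ on $[\delta,1-\delta]$ plus the total variation of $g$ there. We use two growth conditions on a family of functions, each required for all its members and all $\delta$.

- The family is *moderate* if $V_\delta(g)\le K\delta^{-\gamma}$ for some $K$ and some $\gamma\in(0,1/2)$.
- The family is *slow* if $V_\delta(g)\le K\log^K(1/\delta)$ for some $K$.

Our first two assumptions are as follows.

**(A1)** (Identifiability and smoothness) The map $\theta\mapsto F_\theta$ is one-to-one and continuous in the supremum norm. There is a vector $\ell$ of $d$ linearly independent moderate functions in $L^2_0$ such that, uniformly in $u$,
$$F_\theta(u)=u+(\theta-\theta_o)^\top\int_0^u\ell+o(|\theta-\theta_o|).$$

**(A2)** (Weak dependence) There is a bounded, self-adjoint, positive operator $C=I+R$ on $L^2_0$ with bounded inverse, such that $\{Rg:\|g\|\le1\}$ is moderate and the following holds. For every step function $g\in L^2_0$, the variable $n^{-1/2}\sum_j\{g(X_j)-Eg(X_j)\}$ converges in law to $N(0,\langle g,Cg\rangle)$ under any inputs $\theta_o+O(n^{-1/2})$. Each of its moments is bounded over $n$ and $\theta\in\Theta$.

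For independent data, (A1) implies (A2) with $R=0$.

Fix $a\ne0$. The efficient influence function $\psi$ minimises $\langle g,Cg\rangle$ over $g\in L^2_0$ subject to $\langle g,\ell\rangle=a$. We scale $a$ so that $\langle\psi,C\psi\rangle=1$. The first-order condition is $C\psi=b_0^\top\ell$ for some $b_0$. Hence $\psi=b_0^\top\ell-R\psi$ is moderate.

**(A3)** (Influence function) The function $\psi$ is continuously differentiable on $(0,1)$ and is constant on no interval.

If the components of $P_T\ell$ are linearly independent, let $\psi_T$ solve the same problem over $P_TL^2_0$, and put $\eta(T)=\langle\psi_T,C\psi_T\rangle-1$. Otherwise put $\eta(T)=\infty$. Since $\psi_T-\psi$ is orthogonal to $\ell$, we get the relations familiar from Hausman (1978):
$$\langle\psi_T-\psi,C\psi\rangle=0,\qquad\eta(T)=\langle\psi_T-\psi,C(\psi_T-\psi)\rangle.\tag{1}$$

## 3. The Largest Shift of the ABCel Posterior

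Throughout this section we assume (A1)–(A3). All proofs are in the Appendix.

### 3.1 Reduction to a Gaussian problem

The effect of selection stays bounded because averaging over cells creates essentially no variation, however many cells there are.

**Lemma 1.** *Let $\mathcal G$ be moderate with exponent $\gamma$.*

*(a) The family $\{P_Tg:g\in\mathcal G,\ T\text{ finite}\}$ is moderate with the same exponent. It is slow if $\mathcal G$ is slow.*

*(b) $\sup_{g\in\mathcal G}\|g-P_Tg\|\to0$ as the mesh of $T$ tends to zero.*

*(c) $\sup_{g\in\mathcal G}\int\{u(1-u)\}^{\gamma'}|dg(u)|<\infty$ for every $\gamma'>\gamma$.*

Let $W$ be a Brownian motion and $B(u)=W(u)-uW(1)$. For moderate $g$, put $B(g)=-\int B\,dg$. By Lemma 1(c), this is almost surely bounded on each moderate family. It equals $\int g\,dW$ when $g\in L^2_0$.

The operator $R$ is Hilbert–Schmidt. Indeed, the image of the unit ball has a square integrable envelope $e$, so $\sum_j(Re_j)^2\le e^2$ almost everywhere for any orthonormal basis $(e_j)$. Take a basis of eigenfunctions, with eigenvalues $\rho_j$, and define
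$$\Xi=\sum_j\big(\sqrt{1+\rho_j}-1\big)\,e_j\int e_j\,dW,\qquad\mathbb G(g)=B(g)+\langle g,\Xi\rangle.$$
Then $\|\Xi\|<\infty$ almost surely, and $\mathbb G$ is a centred Gaussian process with covariance operator $C$. Write $D_T=\|\psi-P_T\psi\|^2$.

**Lemma 2.** *(a) The mesh of $T$ tends to zero if either $\eta(T)$ or $D_T$ does.*

*(b) There is $c>0$ such that $\max_{t\in T}|F_\theta(t)-t|\ge c|\theta-\theta_o|$ for all $\theta\in\Theta$ and all $T$ of sufficiently small mesh.*

*(c) As the mesh tends to zero, $\eta(T)/D_T\to1$. Moreover,*
$$\eta(T)^{-1/2}\,\big|\mathbb G(\psi_T-\psi)-B(P_T\psi-\psi)\big|$$
*is almost surely bounded over all $T$ of sufficiently small mesh.*

Fix $\eta_0>0$ so small that (b) and the bound in (c) hold on $\mathcal T_{\eta_0}$, and the Gram matrix of $P_T\ell$ is bounded below there. From now on $\eta\le\eta_0$. Let $\hat\mu_T$ be the median of $a^\top\theta$ under $\hat\Pi_T$.

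**Theorem 1.** *Let $\mathcal M\subset\mathcal T_\eta$ be any finite menu of threshold sets, and fix $m>\max_{T\in\mathcal M}|T|$. As $n\to\infty$, jointly over $T\in\mathcal M$,*
$$\sqrt n\,(\hat\mu_T-a^\top\theta_o)\ \xrightarrow{d}\ Z+\mathbb G(\psi_T-\psi).$$
*Here $Z=\mathbb G(\psi)$ is standard normal and independent of $\{\mathbb G(\psi_T-\psi):T\in\mathcal T_\eta\}$.*

Define
$$S(\eta)=\sup_{T\in\mathcal T_\eta}\mathbb G(\psi_T-\psi).\tag{2}$$
It is finite by Lemmas 1 and 2. For fixed $|T|$ the process is continuous in $T$, so the supremum may be taken over a countable set. The rule that reports the largest median in $\mathcal M$ has asymptotic bias $E\max_{T\in\mathcal M}\mathbb G(\psi_T-\psi)$, and no rule has more. Thus $ES(\eta)$ is exactly the supremum of the asymptotic bias over all menus and all rules. By symmetry, the same bias is attainable downwards.

### 3.2 The quarter-power law

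Let $\xi$ be the minimiser of $W(u)+u^2/2$ for a two-sided Brownian motion $W$, and put $\sigma^2=E\xi^2$. The variable $2^{-2/3}\xi$ has Chernoff's distribution, whose variance is $0.26356$ (Groeneboom and Wellner, 2001). Hence $\sigma^2\approx0.6641$. Define
$$A=\int_0^1|\psi'(u)|^{2/3}du,\qquad\kappa=4\Big(\frac{\sigma^2A}{3}\Big)^{3/4}\approx1.291\,A^{3/4}.\tag{3}$$
Since $\psi$ is moderate, Hölder's inequality on dyadic intervals gives $A<\infty$. On the original scale of the data, with marginal density $f$, we have $A=\int|\psi'(x)|^{2/3}f(x)^{1/3}dx$.

Let $\mathcal A_J(x)$ be the area between $W(u)+xu^2/2$ and its greatest convex minorant on an interval $J$. Limit theorems for such areas are due to Durot and Tocquet (2003) and Kulikov and Lopuhaä (2008). We need only a law of large numbers and the value of its constant, for which we give a short proof.

**Lemma 3.** *As $L\to\infty$, $\mathcal A_{[0,L]}(1)/L\to\sigma^2$ in $L^1$.*

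Next we solve the penalised problem. The function $\psi$ need not be monotone or bounded.

**Lemma 4.** *Let $Q(\beta)=\sup_T\{B(P_T\psi-\psi)-\beta D_T\}$, the supremum being over all finite $T$. Then $\beta^{1/3}Q(\beta)\to\sigma^2A$ in probability as $\beta\to\infty$.*

This leads to our main result.

**Theorem 2.** *As $\eta\to0$,*
$$\eta^{-1/4}S(\eta)\to\kappa\quad\text{in }L^2.$$
*Moreover, $\operatorname{Var}S(\eta)\le\eta$.*

In particular, the shift does not require an unusual data set. For small $\eta$, nearly the same shift is available for nearly every data set.

## 4. Properties of the Target Posterior

Theorem 1 keeps the menu fixed as $n$ grows. For the target posterior of independent data we can remove this restriction. The thresholds may then be arbitrary in number and position, and may coincide with observations.

**(A4)** (Independent data) The components of $X(\theta)$ are independent, with a positive density $f_\theta$. The density and its $\theta$-derivatives up to order three are jointly continuous. The $\theta$-derivatives of $\log f_\theta$ of orders one to three, for $\theta\in\Theta$, form a slow family. The functions $\lambda_\theta=-\log\{F_\theta(1-F_\theta)\}$ satisfy $\lambda_\theta\le K\lambda_{\theta'}^K$ for all $\theta,\theta'\in\Theta$.

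Let $\Pi^a_T$ and $\Pi^a$ be the laws of $\sqrt n\,a^\top(\theta-\theta_o)$ under $\Pi_T$ and under the full-data posterior. Outer probability is understood where necessary.

### 4.1 A simultaneous Bernstein–von Mises theorem

**Theorem 3.** *Assume (A1), (A3) and (A4). On a suitable probability space there are Brownian bridges $B_n$ such that*
$$\sup_{T\in\mathcal T_{\eta_0}}d_{TV}\Big(\Pi_T^a,\ N\big(B_n(\psi_T),1+\eta(T)\big)\Big)=O_P(n^{-1/2}\log^Kn).$$
*The same bound holds for $d_{TV}\big(\Pi^a,N(B_n(\psi),1)\big)$.*

### 4.2 Worst-case shift and coverage

**Theorem 4.** *Assume (A1), (A3) and (A4).*

*(a) Let $\eta_n\to0$, with $\eta_n\ge n^{-2+\epsilon}$ for some $\epsilon>0$. Then, for either sign,*
$$\sup_{T\in\mathcal T_{\eta_n}}\pm\big(\operatorname{med}\Pi^a_T-\operatorname{med}\Pi^a\big)=\{\kappa+o_P(1)\}\,\eta_n^{1/4},$$
*and*
$$\sup_{T\in\mathcal T_{\eta_n}}d_{TV}(\Pi_T^a,\Pi^a)=\{\varphi(0)\kappa+o_P(1)\}\,\eta_n^{1/4}.$$

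*(b) Let $\mathcal C_T$ be the equal-tailed $1-\alpha$ credible interval for $a^\top\theta$ under $\Pi_T$. Let $z$ be the upper $\alpha/2$ normal quantile. As $\eta\to0$,*
$$\lim_{n\to\infty}\Pr\big(a^\top\theta_o\in\mathcal C_T\text{ for all }T\in\mathcal T_\eta\big)=1-\alpha-2\varphi(z)\kappa\,\eta^{1/4}+o(\eta^{1/4}).$$
*If each interval is extended by $\kappa\eta^{1/4}n^{-1/2}$ at both ends, the limit is $1-\alpha+o(\eta^{1/4})$.*

The probability in (b) is the coverage under the least favourable selection rule.

## 5. Choice of Summary Statistics

**Remark 1.** By Theorem 4(a), any rule $\hat T$ with $\eta(\hat T)\to0$ in probability satisfies $d_{TV}(\Pi^a_{\hat T},\Pi^a)\to0$ in probability. One does not need to know how the thresholds were found. The guarantee improves slowly, however. To halve the possible bias, the loss must be divided by sixteen.

**Remark 2.** The classical approximation to the least number of thresholds with loss $\eta$ is $r(\eta)=\{A^3/(12\eta)\}^{1/2}$ (Panter and Dite, 1951; Sacks and Ylvisaker, 1966). In these terms, Theorem 2 reads
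$$S(\eta)^2/\eta\ \sim\ 5.77\,r(\eta),$$
and the model has disappeared from the constant. On the scale of Andrews et al. (2025), the freedom to place thresholds is worth about $5.77$ over-identifying restrictions for each threshold that is needed.

**Remark 3.** Proportions of observations in intervals enjoy no such protection. Assume (A4), and fix the sample and any point $x\in(0,1)$. Let $J_0$ be the union of an interval of length $\delta$ around $x$ and intervals of length $\delta^2$ around the observations. Divide the complement of $J_0$ into intervals of length at most $\delta$, and use the proportions in these intervals as summaries.

As $\delta\to0$, the Fisher information of these summaries tends to the full information, by Lemma 1(b) and because $|J_0|\to0$. But all the observed proportions are zero. The likelihood is therefore
$$\Big(\int_{J_0}f_\theta\Big)^n=\delta^n\{f_\theta(x)+o(1)\}^n,$$
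uniformly in $\theta$. The posterior tends to the one we would get if every observation were equal to $x$.

This construction is extreme, but it shows that Remark 1 depends on the form of the summaries. Replacing each interval proportion by the exceedance proportions at its two ends brings it within our results.

## 6. Illustrative Examples

### 6.1 Normal distribution

Consider independent normal data, with the mean and the variance in a compact set on which the variance is positive. The derivatives of the log-density are polynomials in the standardised observation $x$, and $\lambda_\theta$ is of order $1+x^2$. Since $x^2\le2\log(1/\delta)$ between the quantiles of levels $\delta$ and $1-\delta$, our assumptions hold.

For the mean, $\psi(x)=x$. Hence $A=3^{1/2}(2\pi)^{1/3}$ and $\kappa\approx3.09$. The worst-case coverage of a 95% interval is $0.95-0.36\,\eta^{1/4}$ to first order. At a loss of 1%, the leading term of the bias is $0.98$ standard errors. Pre-specified thresholds with the same loss give a centred error with standard deviation $0.1$.

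For the variance, $\psi(x)=(x^2-1)/\sqrt2$, which is not monotone. Here $A\approx4.66$ and $\kappa\approx4.09$.

### 6.2 An AR(1) model

Consider a stationary Gaussian autoregression with unknown mean, unit marginal variance and known coefficient $\rho\in(-1,1)$. The limit theorem and the moment bounds in (A2) follow from geometric mixing. The operator $C$ has eigenvalue $(1+\rho^j)/(1-\rho^j)$ on the normalised Hermite polynomial $h_j$.

Let $\|g\|\le1$ and $\rho^2<b<1$. The Cauchy–Schwarz inequality and Mehler's formula give
$$|Rg(x)|^2+|(Rg)'(x)|^2\le K\sum_{j\ge0}b^jh_j(x)^2\le Ke^{bx^2/(1+b)}.$$
Since $b/(1+b)<1/2$, these functions form a moderate family. Here $\psi(x)=\{(1-\rho)/(1+\rho)\}^{1/2}x$, and so
$$\kappa\approx3.09\Big(\frac{1-\rho}{1+\rho}\Big)^{1/4}.$$

## 7. Discussion

The bias that can be produced by choosing exceedance thresholds after seeing the data is governed by the fourth root of the information they lose. This is a worst-case statement. It does not say that the analyses of Chaudhuri et al. (2024) are biased.

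Our assumptions exclude discrete marginal distributions. The result for ABCel concerns the centre of the posterior, with fixed $m$ and the normal entropy formula. Its proof uses affine equivariance, which the nearest neighbour entropy estimator lacks. Finally, the figures in Section 6 are leading terms as $\eta\to0$. We have not determined the next term of $ES(\eta)$.

## Appendix A. Proofs of Results in Section 3.1

*Proof of Lemma 1.* Let $v(\delta)$ be the assumed bound on $V_\delta(g)$. In both cases $v$ is decreasing and $\delta^{-1}\int_0^\delta v\le Kv(\delta)$. The function $e(u)=v(\min\{u,1-u,1/4\})$ is a square integrable envelope of $\mathcal G$. It follows that
$$\frac1{|J|}\int_J|g|\le Kv(\delta)\quad\text{for every interval }J\text{ whose closure meets }[\delta,1-\delta].\tag{4}$$

(a) By (4), $|P_Tg|\le Kv(\delta)$ on $[\delta,1-\delta]$. Consider the cells contained in this interval, and let $U_i$ be uniform on the $i$th of them. The jumps of $P_Tg$ between these cells have total size at most $E\sum_i|g(U_{i+1})-g(U_i)|\le v(\delta)$. There are at most two further jumps, and (4) bounds them.

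(b) Suppose the mesh is at most $\delta$. The cells that meet $[2\delta,1-2\delta]$ contribute at most $v(\delta)^2$ times the mesh to $\|g-P_Tg\|^2$. The other cells contribute at most the integral of $e^2$ outside $[2\delta,1-2\delta]$. Let the mesh, and then $\delta$, tend to zero.

(c) The interval $[2^{-k-1},2^{-k}]$ and its mirror image contribute at most $K2^{-k(\gamma'-\gamma)}$, which is summable. $\square$

*Proof of Lemma 2.* Put $h=\psi_T-\psi$ when $\eta(T)<\infty$. By (1) and the invertibility of $C$,
$$D_T\le\|h\|^2\le K\eta(T).\tag{5}$$

(a) A cell of length at least $3/k$ contains one of the intervals $(j/k,(j+1)/k)$. By (A3), $\psi$ is at a positive $L^2$ distance from the constants on each of these finitely many intervals. So $D_T$ is bounded below unless the mesh is less than $3/k$. The statement for $\eta(T)$ follows from (5).

(b) By linear independence, $\sup_u|b^\top\int_0^u\ell|$ is bounded below over unit vectors $b$. By uniform continuity, so is the maximum over $u\in T$ when the mesh is small. With (A1), this proves the claim in a fixed neighbourhood of $\theta_o$. Outside that neighbourhood, $\sup_u|F_\theta(u)-u|$ is bounded below by compactness. Since $F_\theta$ is monotone, restricting $u$ to $T$ lowers this supremum by at most the mesh.

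(c) For small mesh, the Gram matrix of $P_T\ell$ is bounded below by Lemma 1(b). In particular $\eta(T)<\infty$. The first-order conditions for $\psi_T$ and $\psi$ give $P_TCh=b^\top P_T\ell$ for some vector $b$. By (5), $|b|\le K\eta(T)^{1/2}$.

Put $k=b^\top\ell-Rh$. Then $k/\eta(T)^{1/2}$ belongs to a fixed moderate family, and $P_Th=P_Tk$. Hence
$$h=(P_T\psi-\psi)+P_Tk.\tag{6}$$
Using $\langle h,\ell\rangle=0$ and then (6), we get
$$\eta(T)=\langle h,h-k\rangle=D_T+\langle P_T\psi-\psi,\,P_Tk-k\rangle.$$
By Lemma 1(b) and (5), the last term is $o(\eta(T))$. This proves the first claim. By (6) again,
$$\mathbb G(h)-B(P_T\psi-\psi)=B(P_Tk)+\langle h,\Xi\rangle.$$
The second claim follows from Lemma 1(a), Lemma 1(c) and (5). $\square$

*Proof of Theorem 1.* Fix $T$. Let $\Sigma$ be the limiting covariance of $\sqrt n\,s_T$, which is positive definite. Let $\Gamma$ be the matrix with rows $\int_t^1\ell^\top$, $t\in T$, which has rank $d$. For vectors $y_1,\dots,y_m$ with sample covariance $\hat\Sigma$, define
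$$\Lambda(y)=(\det\hat\Sigma)^{1/2}\max\Big\{\prod_iw_i^{1/m}:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iy_i=0\Big\},$$
with $\max\emptyset=0$. Applying an invertible matrix to all the $y_i$ multiplies $\Lambda$ by the absolute value of its determinant.

The function $\Lambda$ is continuous wherever the origin is not on the boundary of the convex hull of the $y_i$. If the origin is outside the hull, $\Lambda$ vanishes locally. If it is in the interior, the constraints have full rank and a positive solution, so the feasible set varies continuously.

Write $\theta=\theta_o+v/\sqrt n$ and $\bar s=Es_T(X_o)$. Put
$$z_n=\sqrt n\{s_T(X_o)-\bar s\},\qquad Y_i=\sqrt n\{s_T(X_i(\theta))-\bar s\}.$$
The ABCel density of $v$ is proportional to $\pi(\theta)k_n(v,z_n)$, where $k_n(v,z)=E\Lambda(Y_1-z,\dots,Y_m-z)$.

First let $z_n$ be a deterministic sequence with limit $z$. By (A1) and (A2), the $Y_i$ converge in law to independent $N(\Gamma v,\Sigma)$ vectors. Also $E\det\hat\Sigma$ is bounded in $n$ and $v$, which gives uniform integrability. By continuity and equivariance of $\Lambda$,
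$$k_n(v,z_n)\to k_0\big(|\Sigma^{-1/2}(\Gamma v-z)|\big)\tag{7}$$
for some function $k_0$. This function is positive because $m>|T|$.

By Lemma 2(b), some coordinate of $EY_i$ has absolute value at least $c|v|$. Feasibility therefore requires $\max_i|Y_i-EY_i|\ge c|v|-|z_n|$. The Cauchy–Schwarz and Markov inequalities now give $k_n(v,z_n)\le K(1+|v|)^{-d-1}$.

By dominated convergence, the law of $v$ converges in total variation to the law with density proportional to the limit in (7). That density is positive and symmetric about
$$\hat v(z)=(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\Gamma^\top\Sigma^{-1}z.$$
So the median of $a^\top v$ converges to $a^\top\hat v(z)$. As the sequence $z_n$ was arbitrary, the convergence is uniform on compact sets. The actual $z_n$ is tight, and hence
$$\sqrt n(\hat\mu_T-a^\top\theta_o)=a^\top\hat v(z_n)+o_P(1)=n^{-1/2}\sum_j\psi_T(X_{oj})+o_P(1).$$
The last step is the Gauss–Markov theorem. Joint convergence follows from (A2), and independence follows from (1). $\square$

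## Appendix B. Proofs of Results in Section 3.2

We use one published identity:
$$E\min_{u\in\mathbb R}\{W(u)+u^2/2\}=-\tfrac32\sigma^2,\qquad\sigma^2<\infty.\tag{8}$$
It is due to Groeneboom (2011). It is also equation (1.7) of Janson (2012), with his $\gamma$ equal to $1/2$.

*Proof of Lemma 3.* Let $Y(u)=W(u)+u^2/2$ on $\mathbb R$, let $\check Y$ be its greatest convex minorant, and put $\zeta=Y-\check Y$. Define
$$M(x)=\min_u\{W(u)+(u-x)^2/2\},$$
and let $U(x)=x+\xi(x)$ be the largest minimiser. The variables $\zeta(x)$, $\xi(x)$ and $M(x)-W(x)$ are fixed functionals of $W(x+\cdot)-W(x)$. They are therefore jointly stationary and ergodic in $x$.

We first compute $E\zeta(0)$. The pairs $(x,u)$ such that $x$ is a subgradient of $\check Y$ at $u$ form a monotone Lipschitz curve. It passes through each point $(x,U(x))$. Along this curve, with $\xi=u-x$, we have $M(x)=\check Y(u)-xu+x^2/2$. Thus
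$$dM=-\xi\,dx,\qquad W(u)-\zeta(u)=M(x)-\xi^2/2.$$
Since $du=dx+d\xi$, it follows that
$$\{W(u)-\zeta(u)\}\,du=(M+\xi^2/2)\,dx+d(M\xi-\xi^3/6).$$
Integrate from $(0,U(0))$ to $(L,U(L))$. By stationarity, and because $W(L)=O_P(L^{1/2})$, the exact differential contributes $O_P(L^{1/2})$. For the same reasons, changing the limits on the left to $0$ and $L$ costs $O_P(L^{1/2})$. Therefore
$$\int_0^L\zeta(x)\,dx=\int_0^L\{W(x)-M(x)-\xi(x)^2/2\}\,dx+O_P(L^{1/2}).$$
Since $\zeta\ge0$, the ergodic theorem and (8) give $E\zeta(0)=\frac32\sigma^2-\frac12\sigma^2=\sigma^2$.

Now consider the gap at $u$ between $Y$ and its convex minorant on a bounded interval. It is the supremum of the heights of $Y(u)$ above the chords that span $u$ and have their ends in the interval. So it increases to $\zeta(u)$ as the interval increases to $\mathbb R$. By stationarity and monotone convergence, $E\mathcal A_{[0,L]}(1)/L\to\sigma^2$.

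The area is superadditive over adjacent intervals, and the areas over consecutive intervals of equal length are independent and identically distributed. The strong law therefore gives $\liminf_L\mathcal A_{[0,L]}(1)/L\ge\sigma^2$ almost surely. For non-negative variables, this and the convergence of the means imply convergence in $L^1$. $\square$

*Proof of Lemma 4.* For an interval $J$, put
$$q_J(g)=\int_Jg\,dW-\beta\int_Jg^2.$$
The first integral is defined pathwise by integration by parts, and as an improper integral at $0$ and $1$. Write $q=q_{(0,1)}$, so that $Q=\sup_Tq(P_T\psi-\psi)$.

Let $Q_J$ be the supremum of $q_J(P_T\psi-\psi)$ over those $T$ for which $J$ is a union of cells. Taking deterministic sets $T$ with vanishing mesh shows that $Q_J\ge0$ almost surely.

*Step 1: cutting.* We claim that, for a fixed finite set $T_0$ with cells $J$, almost surely
$$\sum_JQ_J\le Q\le\sum_JQ_J+O(\beta^{-1/2}).\tag{9}$$
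The first inequality is clear. For the second, given $T$, put $T'=T\cup T_0$ and $g=P_T\psi-P_{T'}\psi$. By orthogonality,
$$q(P_T\psi-\psi)=q(P_{T'}\psi-\psi)+q(g).$$
The function $g$ vanishes except on at most $2|T_0|$ cells of $T'$, each of which has an end in $T_0$. By (4), its values are bounded by a constant that does not depend on $T$.

Let $H$ be the Hölder constant of $W$ on $[0,1]$ for the exponent $1/3$. A cell of length $l$ on which $g=y$ contributes to $q(g)$ at most
$$H|y|^{1/3}(y^2l)^{1/3}-\beta y^2l\le H^{3/2}|y|^{1/2}\beta^{-1/2}.$$
This proves (9).

*Step 2: a rough bound.* Consider all $g$ for which the supremum of $|g|$ plus the variation of $g$ on $J$ is at most $V$. We claim that
$$E\sup_gq_J(g)\le KV^{2/3}|J|^{1/3}\beta^{-1/3},\tag{10}$$
with an absolute constant $K$. Put $\varepsilon=\{|J|/(\beta V)\}^{1/3}$, so that the right side is $KV\varepsilon$. If $\varepsilon^2>|J|$, integration by parts bounds the left side by $KV|J|^{1/2}$, which suffices.

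Otherwise we approximate $W$ by a path of small energy, as in the study of taut strings (Lifshits and Setterqvist, 2015). Starting at the left end of $J$, record the successive times at which $W$ has moved by $\varepsilon$. Let $\tilde W$ interpolate $W$ linearly at these times. Then $|W-\tilde W|\le2\varepsilon$, and so
$$q_J(g)\le2\varepsilon V+\int_J(g\tilde W'-\beta g^2)\le2\varepsilon V+\frac1{4\beta}\int_J(\tilde W')^2.$$
The waiting times are $\varepsilon^2\tau_i$, where the $\tau_i$ are independent Brownian exit times from $[-1,1]$, for which $E(1/\tau_i)<\infty$. The last integral is at most $\sum_{i\le\nu}1/\tau_i$, where $\nu$ is the number of steps needed to cover $J$. Since $E\nu\le K|J|/\varepsilon^2$, Wald's identity gives (10).

*Step 3: monotone pieces.* Suppose that $0<b_-\le\psi'\le b_+$ on a compact interval $J$. Put $Y(u)=W(u)+\beta\int_0^u\psi$, and let $Y^T$ interpolate $Y$ linearly at the points of $T$. If $J$ is a union of cells, then
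$$q_J(P_T\psi-\psi)=\int_J(P_T\psi-\psi)\,dY=\int_J\psi\,d(Y^T-Y)=\int_J(Y-Y^T)\psi'\,du.$$
Let $\check Y$ be the greatest convex minorant of $Y$ on $J$. We always have $Y^T\ge\check Y$. The closed set $\{Y=\check Y\}$ contains the ends of $J$, and $\check Y$ is linear on each complementary interval. So suitable finite subsets $T$ of this set make $Y^T$ converge uniformly to $\check Y$. Hence
$$Q_J=\int_J(Y-\check Y)\psi'\,du.$$

Adding a convex function to $Y$ can only decrease $Y-\check Y$. Therefore
$$b_-\mathcal A_J(\beta b_+)\le Q_J\le b_+\mathcal A_J(\beta b_-).$$
By Brownian scaling, $\mathcal A_J(x)$ has the law of $x^{-1}\mathcal A_{[0,|J|x^{2/3}]}(1)$. Lemma 3 now gives
$$\sigma^2|J|\,b_-b_+^{-1/3}+o_P(1)\le\beta^{1/3}Q_J\le\sigma^2|J|\,b_+b_-^{-1/3}+o_P(1).\tag{11}$$
If $\psi'<0$ on $J$, the same argument applies to $(-\psi,-W)$.

*Step 4: assembling the pieces.* Fix small $\delta,\epsilon>0$. Divide $[\delta,1-\delta]$ into finitely many intervals, each of one of two kinds.

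- On an interval of the first kind, $\psi'$ does not vanish and $\max|\psi'|\le(1+\epsilon)\min|\psi'|$.
- On an interval of the second kind, $|\psi'|\le\epsilon$.

This is possible by uniform continuity. Apply (9) to these intervals and the two end intervals, and multiply by $\beta^{1/3}$.

By (11), the intervals of the first kind contribute $\sigma^2\int|\psi'|^{2/3}$, taken over their union, up to a factor $(1+\epsilon)^{\pm1}$ and an $o_P(1)$ term.

On an interval of the second kind, (10) applies with $V=3\epsilon|J|$. These intervals contribute at most $K\epsilon^{2/3}$ in expectation.

Finally, split each end interval into dyadic blocks. By Lemma 1(a), the bound (10) applies on a block of length $l$ with $V=Kl^{-\gamma}$. So the end intervals contribute at most $K\delta^{(1-2\gamma)/3}$ in expectation.

The last two contributions are non-negative. Letting $\beta\to\infty$, and then $\epsilon,\delta\to0$, proves the lemma. $\square$

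*Proof of Theorem 2.* Put $k=\sigma^2A$ and $S_0(\eta)=\sup\{B(P_T\psi-\psi):D_T\le\eta\}$. Choose $\beta=\{k/(3\eta)\}^{3/4}$. Then
$$\beta\eta=\tfrac13k\beta^{-1/3},\qquad\tfrac43k\beta^{-1/3}=\kappa\eta^{1/4}.$$
By Lemma 4,
$$S_0(\eta)\le Q(\beta)+\beta\eta=\{\kappa+o_P(1)\}\eta^{1/4}.$$

For the lower bound, choose from a countable dense collection a random $T$ which attains $Q(\beta)$ to within $1/\beta$. For each fixed $x>0$,
$$Q(x\beta)\ge Q(\beta)-1/\beta-(x-1)\beta D_T.$$
Lemma 4 turns this into
$$(x-1)\beta^{4/3}D_T\ge k(1-x^{-1/3})+o_P(1).$$
Taking $x$ close to $1$ on either side shows that $\beta^{4/3}D_T\to k/3$ in probability. Thus $D_T=\{1+o_P(1)\}\eta$ and
$$B(P_T\psi-\psi)=\{\kappa+o_P(1)\}\eta^{1/4}.$$
Applying this with $(1-\epsilon)\eta$ in place of $\eta$, and letting $\epsilon\to0$, gives $\eta^{-1/4}S_0(\eta)\to\kappa$ in probability.

By Lemma 2, for each $\epsilon>0$ and all small $\eta$,
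$$S_0((1-\epsilon)\eta)-O_P(\eta^{1/2})\le S(\eta)\le S_0((1+\epsilon)\eta)+O_P(\eta^{1/2}).$$
So $\eta^{-1/4}S(\eta)\to\kappa$ in probability.

By (1), $S(\eta)$ is an almost surely finite supremum of countably many centred Gaussian variables with variances at most $\eta$. The Gaussian Poincaré inequality gives $\operatorname{Var}S(\eta)\le\eta$. The variance of $\eta^{-1/4}S(\eta)$ therefore tends to zero, and the convergence holds in $L^2$. $\square$

## Appendix C. Proofs of Results in Section 4

Let $\alpha_n$ be the empirical process of the observed sample, which is uniform. We use two classical facts. The first (O'Reilly, 1974) is
$$\sup_u\frac{|\alpha_n(u)|}{\{u(1-u)\}^{1/4}}=O_P(1).$$
The second (Komlós, Major and Tusnády, 1975) is that Brownian bridges can be constructed with $\sup_u|\alpha_n(u)-B_n(u)|=O_P(n^{-1/2}\log n)$.

*Proof of Theorem 3.* Write $\alpha_n(g)=\int g\,d\alpha_n=-\int\alpha_n\,dg$. For any slow family of left-continuous functions,
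$$\sup_g|\alpha_n(g)|=O_P(1),\qquad\sup_g|\alpha_n(g)-B_n(g)|=O_P(n^{-1/2}\log^Kn).\tag{12}$$
The first bound follows from Lemma 1(c). For the second, use the coupling on $[n^{-2},1-n^{-2}]$. On the dyadic blocks outside this interval, bound $\alpha_n$ and $B_n$ separately by $O_P(1)\{u(1-u)\}^{1/4}$.

Put $g_{\theta,T}=\log P_Tf_\theta$. The log-likelihood ratio of the summaries is $L_T(\theta)=\sum_jg_{\theta,T}(X_{oj})$. We claim that the $\theta$-derivatives of $g_{\theta,T}$ of orders one to three form a slow family as $\theta$ and $T$ vary.

Sums and products of slow families are slow. Hence the functions $\partial f_\theta/f_\theta$ form a slow family, where $\partial$ denotes any derivative of order one to three. By the condition on $\lambda_\theta$, composition with $F_\theta$ or $F_\theta^{-1}$ preserves slowness, uniformly in $\theta$. In particular, the integrals of $|\partial f_\theta|$ near $0$ and $1$ are uniformly small, so we may differentiate under the integral sign.

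The derivatives of $g_{\theta,T}$ are then polynomials in the conditional means of $\partial f_\theta/f_\theta$ given the cell, computed under $F_\theta$. After composition with $F_\theta^{-1}$, these conditional means are ordinary cell averages. Lemma 1(a) proves the claim.

Write $\theta=\theta_o+v/\sqrt n$, and let $\mathcal I_T$ be the Gram matrix of $P_T\ell$. At $\theta_o$, the gradient of $g_{\theta,T}$ is $P_T\ell$ and its Hessian has integral $-\mathcal I_T$. The third derivatives have an integrable envelope. Taylor's formula and (12) give, uniformly in $T$ and $v$,
$$L_T(\theta)=v^\top\alpha_n(P_T\ell)-\tfrac12v^\top\mathcal I_Tv+O_P(n^{-1/2})(|v|^2+|v|^3).\tag{13}$$

For $T\in\mathcal T_{\eta_0}$, Pinsker's inequality and Lemma 2(b) give $\int g_{\theta,T}\le-2c^2|\theta-\theta_o|^2$. Integrating the gradient along the segment from $\theta_o$ to $\theta$ and using (12) gives $|\alpha_n(g_{\theta,T})|\le O_P(1)|\theta-\theta_o|$. So, again uniformly,
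$$L_T(\theta)\le-2c^2|v|^2+O_P(1)|v|.\tag{14}$$

We compare $\pi(\theta)e^{L_T(\theta)}$ with $\pi(\theta_o)\exp\{v^\top\alpha_n(P_T\ell)-v^\top\mathcal I_Tv/2\}$ as functions of $v$. The matrices $\mathcal I_T$ are bounded above and below on $\mathcal T_{\eta_0}$. By (12) and (14), both functions have integral $O_P(1/n)$ over $|v|>\log n$. By (13), their ratio is $1+O_P(n^{-1/2}\log^3n)$ on $|v|\le\log n$. The integral of the second function is bounded below.

Hence the posterior law of $v$ is within $O_P(n^{-1/2}\log^3n)$ of $N(\mathcal I_T^{-1}\alpha_n(P_T\ell),\mathcal I_T^{-1})$ in total variation, uniformly over $\mathcal T_{\eta_0}$. Since $C=I$, we have
$$\psi_T=a^\top\mathcal I_T^{-1}P_T\ell,\qquad a^\top\mathcal I_T^{-1}a=1+\eta(T).$$
The first assertion now follows from (12). The same proof, with $P_T$ replaced by the identity, gives the second. $\square$

*Proof of Theorem 4.* (a) The error in Theorem 3 is $o_P(\eta_n^{1/4})$. The approximating normal laws have variances in $[1,1+\eta_0]$, so the error in any fixed quantile has the same order. Thus, uniformly over $\mathcal T_{\eta_n}$, the difference of the medians is $B_n(\psi_T-\psi)+o_P(\eta_n^{1/4})$. For either sign, the supremum of $\pm B_n(\psi_T-\psi)$ has the law of $S(\eta_n)$. Theorem 2 gives the first assertion. The second follows in the same way from
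$$d_{TV}\big(N(x,1+\eta),N(0,1)\big)=\varphi(0)|x|+O(x^2+\eta).$$

(b) After centring at $a^\top\theta_o$ and scaling by $\sqrt n$, the ends of $\mathcal C_T$ are $B_n(\psi_T)\pm z\sqrt{1+\eta(T)}+o_P(1)$, uniformly over $\mathcal T_\eta$. Put
$$S_\pm=\sup_{T\in\mathcal T_\eta}\Big\{\pm B(\psi_T-\psi)-z\big(\sqrt{1+\eta(T)}-1\big)\Big\}.$$
By (1), the pair $(S_+,S_-)$ is independent of $Z=B(\psi)$. Since $Z$ has a continuous law, the coverage probability converges to $\Pr(-z+S_-\le Z\le z-S_+)$. Conditioning on $(S_+,S_-)$ shows that this equals
$$1-\alpha-\varphi(z)E(S_++S_-)+O(ES_+^2+ES_-^2).$$
The variables $S_+$ and $S_-$ have the same law, and $|S_+-S(\eta)|\le z\eta$. Theorem 2 gives the stated expansion. Extending the intervals replaces $S_\pm$ by $S_\pm-\kappa\eta^{1/4}$, which proves the last assertion. $\square$
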